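# A Cutting Plane Algorithm for Risk Minimization That Adapts Optimally to the Effective Dimension at Every Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Franc and Sonnenburg proved that their optimized cutting plane algorithm minimizes a regularized risk to precision $\varepsilon$ in $O(C^2G^2/\varepsilon)$ iterations, where $C$ is the regularization constant and $G$ bounds the subgradients. We give a deterministic cutting plane algorithm with the same stopping condition that needs only $O\big(1+\sum_i d(2^i\varepsilon)\big)$ iterations. The sum runs over the dyadic scales below $C^2G^2$, and $d(\delta)$ counts the directions in which the set of $\delta$-precise solutions is thin. The algorithm knows neither $G$ nor $d$. For Lipschitz risks the new bound is never of larger order than the old one, and it can be exponentially smaller. For linear SVMs it is $O(1/\sqrt\varepsilon)$ on all bounded data, and polylogarithmic in $1/\varepsilon$ when the examples have bounded density near the optimal margin. We also prove a matching lower bound for every individual Lipschitz risk: on the problems whose solution sets are comparably wide, no randomized first-order method saves more than an absolute constant factor.

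**Keywords:** risk minimization, cutting plane algorithm, oracle complexity, inscribed ellipsoid, support vector machine

## 1. Introduction

Training a linear predictor often amounts to computing

$$
w^*=\operatorname*{argmin}_{w\in\mathbb R^n}F(w),\qquad F(w):=\tfrac12\|w\|^2+CR(w),\tag{1}
$$

where $C>0$ and the risk $R:\mathbb R^n\to\mathbb R$ is convex. Cutting plane solvers access $R$ through its values and subgradients. Each access takes a pass over the data, so the number of iterations is their main measure of cost. Throughout, $G$ bounds the norm of the subgradients and $\kappa:=C^2G^2/\varepsilon$.

Teo et al. (2007) showed that the standard cutting plane algorithm (CPA) stops after about $8\kappa$ iterations. Franc and Sonnenburg (2009) added a line-search and proved the same bound for the resulting optimized algorithm (OCA). In high dimension the order $\kappa$ is unavoidable in the worst case (Nemirovski and Yudin, 1983; see Saha et al., 2009, for CPA). For the subgradient method with harmonic steps, even the sharp constant $\pi^2/8$ is known (Zhu et al., 2026). A substantially better theorem must therefore use more about the problem than $G$.

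Three kinds of additional information have been used.

The first is the dimension. The method of inscribed ellipsoids (Tarasov et al., 1988) needs $O(n\log(1/\varepsilon))$ iterations. Rodomanov and Nesterov (2021) and the preprint arXiv:2612.37288 combine dimension-dependent and dimension-free rates in one method. Gladin (2026) enlarges a working subspace only as the subgradients require.

The second is the shape of the set of all subgradients. Bullins et al. (2026) bound the oracle complexity by its sequential fat-shattering dimension and determine the $\ell_p/\ell_q$ rates up to logarithms. See also Martínez-Rubio and Guzmán (2026) and Loginov et al. (2026).

The third is regularity, such as an isotropic bound on the growth of the objective (Grimmer, 2019; Goujaud et al., 2022) or piecewise smoothness (Lin and Zhang, 2026).

We propose the *ellipsoid-centered cutting plane algorithm* (ECA), whose single bound benefits from all three kinds. The bound is a sum of effective dimensions, one for each level of precision, determined by the sublevel sets of the given objective. Our main results are these:

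- ECA meets this bound for every convex risk. The constant $G$ enters only through the number of summands (Theorem 2).
- For every Lipschitz risk, every dimension and every $\varepsilon<C^2G^2$, the bound is the minimax complexity of the problems with comparably wide sublevel sets. No logarithmic factor is lost (Theorem 3).
- For SVMs, the bound is governed by the fraction of examples near the optimal margin. It ranges from $O(1/\sqrt\varepsilon)$ down to $O(\log^{3/2}(1/\varepsilon))$, independently of the dimension and the sample size (Corollary 3).

Several ingredients come from earlier work. Cutting through the center of an inscribed ellipsoid is the idea of Tarasov et al. (1988), and Lemma 2 is a version of the volume inequality of Khachiyan (1990) with added control of the trace. Our penalty on the ellipsoid is a Gaussian relative entropy, as in Gaussian margin machines (Crammer et al., 2009). Grouping iterations by the size of the gap is standard for level methods (Lemaréchal et al., 1995). The lower bound uses nested constructions in the manner of Nemirovski and Yudin (1983) and the string-guessing argument of Braun et al. (2017).

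Section 2 recalls CPA and OCA. Section 3 presents ECA and specializes its bound to several risks. Section 4 states the lower bound, and Section 5 concludes. The two main proofs are in the appendices.

## 2. Cutting Plane Algorithms

A point $w'$ and a subgradient $a\in\partial R(w')$ define the cutting plane $R(w')+\langle a,w-w'\rangle$, which is a lower bound on $R(w)$. Let $R_t$ be the maximum of the planes collected up to iteration $t$. The *reduced problem* is

$$
w_t=\operatorname*{argmin}_w F_t(w),\qquad F_t(w):=\tfrac12\|w\|^2+CR_t(w).\tag{2}
$$

Let $w_t^b$ be the best point found so far and put $U_t:=F(w_t^b)$. The stopping condition is

$$
\varepsilon_t:=U_t-F_t(w_t)\le\varepsilon .\tag{3}
$$

It certifies $F(w_t^b)-F(w^*)\le\varepsilon$, because $F_t\le F$. For non-negative risks, CPA and OCA also include the zero plane in $R_t$. This can only lower the gap in (3), and we will not need it.

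CPA takes the next plane at $w_t$. OCA first improves the best point by a line-search toward $w_t$, and then takes the plane on the segment joining the two.

**Theorem 1** (Franc and Sonnenburg, 2009, Theorem 2) *Let $R\ge0$, and let its subgradients have norm at most $G$ on a domain containing the iterates. Then the number of iterations OCA needs to reach (3) is at most*

$$
\log_2\frac{F(0)}{4C^2G^2}+\frac{8C^2G^2}{\varepsilon}-2 .
$$

## 3. Ellipsoid-Centered Cutting Plane Algorithm (ECA)

Theorem 1 treats $F$ as if it could rise with slope $CG$ in every direction, arbitrarily close to $w^*$. We begin by measuring how far a given objective is from this extreme.

For $\delta>0$ let $S(\delta):=\{w: F(w)\le F(w^*)+\delta\}$. Its *$j$-th width* $r_j(\delta)$, for $1\le j\le n$, is the largest radius of a Euclidean ball of codimension $j-1$ contained in $S(\delta)$. Strong convexity gives $r_1(\delta)\le\dots\le r_n(\delta)\le\sqrt{2\delta}$. For $\delta\le\delta'$, convexity gives

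$$
w^*+\tfrac{\delta}{\delta'}\big(S(\delta')-w^*\big)\subseteq S(\delta)\subseteq S(\delta').\tag{4}
$$

Put $\delta_i:=2^i\varepsilon$. We define the *effective dimension* and its sum over scales by

$$
d(\delta):=1+\#\{j:\ j\,r_j(\delta)^2<\delta\},\qquad
D:=\sum_{i\ge0:\ \delta_i<C^2G^2}d(\delta_i).\tag{5}
$$

The counted indices are $1,\dots,d(\delta)-1$. Hence $S(\delta)$ contains a ball of codimension $d(\delta)-1$ and radius $\sqrt{\delta/d(\delta)}$, where a ball of codimension $n$ is a point.

To compare $D$ with $\kappa$, let $a^*:=-w^*/C\in\partial R(w^*)$ and write

$$
F(w^*+v)-F(w^*)=\tfrac12\|v\|^2+C\big[R(w^*+v)-R(w^*)-\langle a^*,v\rangle\big].\tag{6}
$$

If $R$ is $G$-Lipschitz, the last term is at most $2CG\|v\|\le\delta/2+2C^2G^2\|v\|^2/\delta$. Therefore

$$
\frac{\delta}{r_1(\delta)^2}\le1+\frac{4C^2G^2}{\delta},\qquad d(\delta)\le2+\frac{4C^2G^2}{\delta},\qquad D\le12\kappa .\tag{7}
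$$

To attain $D$ in place of $\kappa$, we change the selection of cutting planes in three ways.

**Change 1** We maintain the level set $L_t:=\{w:F_t(w)\le U_t\}$. These sets are compact, convex and nested. They have non-empty interior while $\varepsilon_t>0$.

**Change 2** We take the new plane at the center of an ellipsoid $E(w,B):=\{w+Bu:\|u\|\le1\}$ inscribed in $L_t$, with $B$ symmetric positive definite. The ellipsoid solves the convex problem

$$
\Phi_t(\beta):=\min_{E(w,B)\subseteq L_t}\ \beta\big(F_t(w)-U_t\big)+h\big(\sqrt\beta\,B\big),\tag{8}
$$

where $h(X):=\frac12\operatorname{tr}X^2-\frac n2-\log\det X\ge0$. A large $\beta$ pulls the center toward $w_t$, as in CPA. A small $\beta$ favors the ellipsoid of maximal volume.

**Change 3** We let $\beta$ grow with the time that the gap has spent in its current dyadic interval.

**Algorithm 1** Ellipsoid-Centered Cutting Plane Algorithm (ECA)

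1. Set $t:=1$ and $w_1^b:=0$. Take the first cutting plane at $0$.
2. Solve (2). Stop if $\varepsilon_t\le\varepsilon$.
3. Find the *stage* $i\ge0$ with $\delta_i<\varepsilon_t\le2\delta_i$. If this is the $s$-th iteration of that stage, set $\beta_t:=2^{\lfloor\log_2s\rfloor}/(40\delta_i)$.
4. Find a feasible pair $(w_t^c,B)$ for (8), with $\beta=\beta_t$, whose value is at most $\Phi_t(\beta_t)+0.01$.
5. Add a cutting plane at $w_t^c$. Let $w_{t+1}^b$ be the better of $w_t^b$ and $w_t^c$.
6. Set $t:=t+1$ and go to Step 2.

**Theorem 2** *Let $R$ be convex, and let the subgradients computed by Algorithm 1 have norm at most $G$. For all $C>0$ and $\varepsilon>0$, the number of iterations Algorithm 1 needs to reach (3) is at most*

$$
1+2700\,D\;=\;1+2700\sum_{i\ge0:\ 2^i\varepsilon<C^2G^2}d(2^i\varepsilon).
$$

The proof is in Appendix A. All planes are taken in the compact set $L_1$, so a finite $G$ exists for every convex risk. We add two remarks.

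**Remark 1** The constant 2700 is not optimized, but the constant 8 of Theorem 1 can be kept alongside it. The proof of Theorem 2 allows an iteration to add further planes and to improve the best point in any way, for instance by a step of OCA.

Suppose each iteration also takes a plane at $w_t$, with slope $a$, and considers $w_t$ for the best point. We argue as Teo et al. (2007). Since $-w_t/C$ is a convex combination of slopes, $g:=w_t+Ca$ has norm at most $2CG$. For $\zeta\in[0,1]$ we have $U_{t+1}\le(1-\zeta)U_t+\zeta F(w_t)$ and

$$
F_{t+1}(w)\ge(1-\zeta)F_t(w_t)+\zeta F(w_t)+\zeta\langle g,w-w_t\rangle+\tfrac12\|w-w_t\|^2 .
$$

Thus $\varepsilon_{t+1}\le(1-\zeta)\varepsilon_t+2\zeta^2C^2G^2$. With $\varepsilon_1\le C^2G^2/2$ and $\zeta=\varepsilon_t/(4C^2G^2)$, this gives $\varepsilon_t\le8C^2G^2/(t+15)$. At two planes per iteration, the variant stops within $1+\min\{8\kappa,\,2700D\}$ iterations.

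**Remark 2** Step 4 does not access the risk. The set $L_t$ is an intersection of $t$ balls, and containment of an ellipsoid in a ball can be written as a linear matrix inequality (Boyd and Vandenberghe, 2004, Section 8.4.2). Let $V$ be the span of the slopes. The solution of (8) is unique, so it is invariant under all orthogonal maps that fix $V$ pointwise. Hence $w\in V$, and $B$ is the direct sum of a matrix on $V$ and a multiple of the identity on $V^\perp$. Problem (8) thus has $O(t^2)$ unknowns for any $n$. It is still more expensive than (2).

### 3.1 Bounding the Effective Dimension

For a positive semidefinite matrix $H$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, let $\chi(H):=\#\{j:\lambda_j>j\}$. Note that $\chi(H)\le\min\{\lambda_1,\sqrt{\operatorname{tr}H}\}$.

**Lemma 1** *Suppose that*

$$
F(w^*+v)-F(w^*)\le\tfrac\delta2+\tfrac12\|v\|^2+\tfrac12v^\top Hv
$$

*for all $v$ in a subspace of codimension $p$. Then $d(\delta)\le p+2+\chi(H)$.*

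PROOF: Intersect the subspace with the span of the eigenvectors $j,\dots,n$. This shows $r_{p+j}(\delta)^2\ge\delta/(1+\lambda_j)$. If $d(\delta)-1=p+j$ with $j\ge2$, then (5) gives $p+j<1+\lambda_j$. Hence $\lambda_{j-1}>j-1$, and so $\chi(H)\ge j-1$. ■

**Corollary 1** *Suppose $\langle a,v\rangle^2\le v^\top\Sigma v$ for all subgradients $a$ and all $v$, where $\Sigma\succeq0$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_n$. Then, with $G^2=\sigma_1$,*

$$
D\le3\sum_{j=1}^n\Big\lceil\log_2\max\Big\{1,\frac{4C^2\sigma_j}{j\varepsilon}\Big\}\Big\rceil
\qquad\text{and}\qquad
D\le21\,C\sqrt{\frac{\operatorname{tr}\Sigma}{\varepsilon}} .
$$

PROOF: The last term of (6) is at most $2C\sqrt{v^\top\Sigma v}$. So Lemma 1 applies at $\delta_i$ with $p=0$ and $H_i=4C^2\Sigma/\delta_i$. For $\delta_i<C^2G^2$ we have $\chi(H_i)\ge1$, and thus $d(\delta_i)\le3\chi(H_i)$. Counting the pairs $(i,j)$ with $2^i<4C^2\sigma_j/(j\varepsilon)$ gives the first bound. Summing $3\sqrt{\operatorname{tr}H_i}$ gives the second. ■

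For a known geometry, rates of this type were obtained up to logarithms by Bullins et al. (2026). The remaining corollaries use information that the set of subgradients does not contain.

**Corollary 2** *Let $R=\max_{y\le Y}f_y$, where each $f_y$ is convex with an $\ell$-Lipschitz gradient. Then ECA stops after $O\big((Y+C\ell)\log(2+\kappa)\big)$ iterations.*

PROOF: Consider the subspace on which $\langle\nabla f_y(w^*),v\rangle$ is the same for all $y$. It has codimension at most $Y-1$, and the common value is $\langle a^*,v\rangle$. On it, the bracket in (6) is at most $\frac\ell2\|v\|^2$. Lemma 1 gives $d(\delta)\le Y+1+C\ell$ for every $\delta$. ■

The accelerated bundle method of Lin and Zhang (2026, Theorem 5.1), which covers a wider class, has the factor $Y\sqrt{1+C\ell}$ in front of the logarithm. Ours is smaller when $1\ll C\ell\ll Y^2$.

### 3.2 Linear Binary SVM Classifiers

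Let $R(w)=\frac1m\sum_i(1-y_i\langle w,x_i\rangle)_+$ with $y_i=\pm1$ and $\|x_i\|\le G$. Put $\gamma_i:=|1-y_i\langle w^*,x_i\rangle|$. Let $\phi(s):=\frac1m\#\{i:\gamma_i\le s\}$ be the fraction of examples within $s$ of the optimal margin.

**Corollary 3** *Let $\nu\in[0,1]$ and $\rho>0$. Suppose $\phi(s)\le\rho s^\nu$ for all $s\ge(\varepsilon/(2C\rho))^{1/(1+\nu)}$. Then the number of iterations of ECA is*

$$
O\Big(\log(2+\kappa)+G\sqrt{C\rho}\,\big(C\rho/\varepsilon\big)^{\frac{1-\nu}{2+2\nu}}\Big)\quad\text{if }\nu<1,
$$

$$
O\Big(\Big(1+G\sqrt{C\rho\,\log\big(2+C/(\rho\varepsilon)\big)}\Big)\log(2+\kappa)\Big)\quad\text{if }\nu=1 .
$$

*The implied constants depend only on $\nu$.*

PROOF: Write $a^*$ as an average of subgradients of the individual losses. Each loss is affine until its kink is crossed, so the bracket in (6) is at most $\frac1m\sum_i(|\langle x_i,v\rangle|-\gamma_i)_+$. For $s>0$,

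$$
(|u|-\gamma)_+\le(s-\gamma)_++\frac{u^2}{4\max\{s,\gamma\}} .
$$

Given $\delta\ge\varepsilon$, take $s=(\delta/(2C\rho))^{1/(1+\nu)}$. The terms $(s-\gamma_i)_+$ contribute at most $Cs\phi(s)\le\delta/2$ to (6). Thus Lemma 1 applies with $p=0$ and

$$
H=\frac C{2m}\sum_i\frac{x_ix_i^\top}{\max\{s,\gamma_i\}},\qquad
\operatorname{tr}H\le\frac{CG^2}2\int_s^\infty\frac{\phi(u)}{u^2}\,du .
$$

For $\nu<1$ the integral is at most $\rho s^{\nu-1}/(1-\nu)$. For $\nu=1$ we also use $\phi\le1$ and obtain $\rho\big(1+\log_+\frac1{\rho s}\big)$, where $\log_+:=\max\{0,\log\}$. It remains to sum $d(\delta)\le2+\sqrt{\operatorname{tr}H}$ over the scales. ■

The hypothesis always holds with $\nu=0$ and $\rho=1$, which gives $O(1+CG/\sqrt\varepsilon)$ iterations. Saha et al. (2009) reach the order $1/\sqrt\varepsilon$ by using the explicit form of the loss. Every $\nu>0$ lowers the exponent, and ECA does not need to know $\nu$ or $\rho$. The hypothesis ignores very small $s$, so it permits support vectors lying exactly on the margin.

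### 3.3 Linear Multi-Class SVM Classifiers

Consider the margin re-scaling risk

$$
R(w)=\frac1m\sum_i\max_{y\le Y}\big(\Delta_{iy}+\langle\psi_{iy},w\rangle\big),\qquad\|\psi_{iy}\|\le G .
$$

Corollary 1 applies with $\Sigma=\frac1m\sum_{i,y}\psi_{iy}\psi_{iy}^\top$ and gives $O(1+CG\sqrt{Y/\varepsilon})$ iterations.

Corollary 3 also carries over. Let $\gamma_{iy}\ge0$ be the amount by which label $y$ falls short of the $i$-th maximum at $w^*$. Write $a^*=\frac1m\sum_i\bar\psi_i$, where $\bar\psi_i$ is a convex combination of the maximizing $\psi_{iy}$. The bracket in (6) is at most

$$
\frac1m\sum_{(i,y):\ \psi_{iy}\ne\bar\psi_i}\big(|\langle\psi_{iy}-\bar\psi_i,v\rangle|-\gamma_{iy}\big)_+ .
$$

Let $m\phi(s)$ count the pairs in this sum with $\gamma_{iy}\le s$. The proof of Corollary 3 now applies with vectors of norm at most $2G$ and with $\phi\le Y$. The only change in the statement is that $C/(\rho\varepsilon)$ becomes $CY^2/(\rho\varepsilon)$ inside the logarithm.

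## 4. Optimality of the Bound

A lower bound cannot hold for one fixed risk, since an algorithm could simply output its minimizer. We therefore compare a risk with all risks whose sublevel sets are nearly as wide.

Let $R$ be convex and $G$-Lipschitz on $\mathbb R^n$. Define $\mathcal C(R)$ as the class of non-negative, convex, $18G$-Lipschitz risks on the same space whose objectives (1) have widths

$$
\tilde r_j(\delta)\ge r_j(\delta)/18\qquad\text{for all }j\le n\text{ and }\delta>0 .
$$

An oracle call returns the value and one subgradient at a chosen point. An algorithm for the class must work for every valid choice of subgradients.

**Theorem 3** *Let $R$ be convex and $G$-Lipschitz, let $0<\varepsilon<C^2G^2$, and let $D$ be given by (5).*

*(a) ECA reaches (3) after $O(D)$ oracle calls on every risk in $\mathcal C(R)$, with an absolute implied constant.*

*(b) Suppose a randomized algorithm makes at most $T$ oracle calls and, on every risk in $\mathcal C(R)$, returns an $\varepsilon$-precise solution with probability greater than $1/2$. Then $T\ge D/480$.*

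The proof is in Appendix B. In part (b) the algorithm may know $R$, and hence all the widths $r_j(\delta)$. This knowledge saves at most a constant factor over ECA.

The lower bound concerns values and subgradients only. It does not cover exact line-searches, or products with the data matrix such as those used for matrix games by Karmarkar et al. (2026).

## 5. Conclusions

We replaced the iteration bound $O(C^2G^2/\varepsilon)$ by the sum of the effective dimensions of the given objective. One deterministic algorithm attains this sum without problem-dependent tuning, and the sum is optimal up to a constant for every profile of widths.

The gain comes from a new rule for selecting cutting planes, and we do not claim it for unmodified OCA. Our bounds count accesses to the risk. The constants are large and we have run no experiments, so the effect on training time remains to be studied.

## Appendix A. Convergence Analysis

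The analysis tracks the optimal value of (8), which every cutting plane raises by a constant.

**Theorem 4** *If $\varepsilon_{t+1}>0$, then $\Phi_{t+1}(\beta_t)\ge\Phi_t(\beta_t)+0.1$.*

A long stage therefore forces the level set to become much thinner. The widths of $F$ limit how thin it can get. The main difficulty is that thinness is measured at a scale $\beta^{-1/2}$ that changes during the run.

We first prove three lemmas. Lemma 2 supplies the geometry for Theorem 4, Lemma 3 bounds the cost of changing the scale, and Lemma 4 relates $L_t$ to $S(\delta)$. The proofs of Theorems 4 and 2 follow.

**Lemma 2** *Let a closed convex set $L$ contain $E(u_0,B_0)$ and $E(u_1,B_1)$, and suppose $u_0$ is not an interior point of $E(u_1,B_1)$. Then $L$ contains an ellipsoid $E\big(\frac{u_0+u_1}2,B\big)$ with*

$$
\operatorname{tr}B^2\le\tfrac12\big(\operatorname{tr}B_0^2+\operatorname{tr}B_1^2\big)+\tfrac3{16}\|u_1-u_0\|^2,\qquad
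\det B^2\ge\tfrac98\det B_0\det B_1 .
$$

PROOF: Choose an invertible $N$ and a positive diagonal matrix $\Lambda=\operatorname{diag}(\lambda_j)$ with $B_1^2=NN^\top$ and $B_0^2=N\Lambda^2N^\top$. Put $z=u_1-u_0$ and $y=N^{-1}z$. By assumption $\|y\|\ge1$. Define

$$
A=\tfrac1{16}(I+\Lambda^2)+\tfrac78\Lambda,\qquad B^2=NAN^\top+\tfrac3{16}zz^\top .
$$

We have $\Lambda\preceq A\preceq\frac12(I+\Lambda^2)$. The upper bound gives the trace inequality.

Let $\{w:\langle g,w\rangle\le b\}$ be a half-space containing $L$. Its slacks $p_k=b-\langle g,u_k\rangle$ satisfy $p_k\ge\|B_kg\|$ for $k=0,1$. By Cauchy–Schwarz, $g^\top N\Lambda N^\top g\le\|B_1g\|\|B_0g\|\le p_0p_1$. Hence

$$
\|Bg\|^2\le\tfrac1{16}(p_0^2+p_1^2)+\tfrac78p_0p_1+\tfrac3{16}(p_0-p_1)^2=\Big(\frac{p_0+p_1}2\Big)^2 .
$$

The new ellipsoid thus lies in every such half-space, and so in $L$.

Finally, let $A_k$ be the largest diagonal entry of $A$. Since $A_j\ge\lambda_j$ for all $j$,

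$$
\frac{\det B^2}{\det B_0\det B_1}
=\Big(1+\frac3{16}\sum_j\frac{y_j^2}{A_j}\Big)\prod_j\frac{A_j}{\lambda_j}
\ge\frac{A_k+3/16}{\lambda_k}
=\frac78+\frac{\lambda_k}{16}+\frac1{4\lambda_k}\ge\frac98 .\qquad■
$$

For a compact convex set $L$ with non-empty interior, define its *thinness*

$$
\Theta_\beta(L):=\min_{E(w,B)\subseteq L}h\big(\sqrt\beta\,B\big)\ge0 .
$$

The minimum exists by compactness, because $h$ tends to infinity as $B$ becomes singular. Thinness does not increase when $L$ grows. It does not increase with $\beta$ either, since an ellipsoid may be shrunk. It vanishes if $L$ contains a full-dimensional ball of radius $\beta^{-1/2}$. As $-\varepsilon_t\le F_t-U_t\le0$ on $L_t$, we have

$$
\Theta_\beta(L_t)-\beta\varepsilon_t\le\Phi_t(\beta)\le\Theta_\beta(L_t).\tag{9}
$$

**Lemma 3** *If $L$ contains a ball of codimension $k$ and radius $2/\sqrt\beta$, then for every $\beta'>0$,*

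$$
\Theta_\beta(L)\le\Theta_{\beta'}(L)+k\log_+(\beta'/\beta).
$$

PROOF: By monotonicity we may assume $\beta'>\beta$. Fix $\gamma\ge\beta$, let $(w,B)$ attain $\Theta_\gamma(L)$, and put $X=\sqrt\gamma B$. Then $X\preceq I$, because lowering an eigenvalue above one to one shrinks the ellipsoid and decreases $h$.

By assumption, $L$ contains a flat ellipsoid $E(w',2P/\sqrt\gamma)$, where $P$ is an orthogonal projector of rank $n-k$. By convexity of $L$, the pair $(1-s)(w,B)+s(w',2P/\sqrt\gamma)$ is feasible for $0\le s<1$. Optimality at $s=0$ gives $\operatorname{tr}\big((X-X^{-1})(2P-X)\big)\ge0$. Using $X^{-1}-X\succeq I-X^2$ and $0\preceq I-X^2\preceq I$, we obtain

$$
\operatorname{tr}(I-X^2)\ge2\operatorname{tr}\big((X^{-1}-X)P\big)\ge2\big(\operatorname{tr}(I-X^2)-k\big).
$$

Thus $\operatorname{tr}(I-X^2)\le2k$. For $u>0$ it follows that

$$
\begin{aligned}
\Theta_{\gamma e^{-u}}(L)-\Theta_\gamma(L)&\le h(e^{-u/2}X)-h(X)\\
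&=\tfrac12(1-e^{-u})\operatorname{tr}(I-X^2)+\tfrac n2(e^{-u}-1+u)\le ku+\tfrac n4u^2 .
\end{aligned}
$$

Take $u=\frac1q\log(\beta'/\beta)$, sum over $\gamma=\beta e^{u},\dots,\beta e^{qu}$, and let $q\to\infty$. ■

**Lemma 4** *Let $\varepsilon_t\ge\delta>0$. For every $\delta'\ge\delta$, the set $L_t$ contains a translate of $\frac\delta{2\delta'}S(\delta')$. It also contains a full-dimensional ball of squared radius $\delta/(1+4C^2G^2/\delta)$.*

PROOF: For $y\in S(\delta)$, convexity and $F_t\le F$ give

$$
F_t\big(\tfrac12w_t+\tfrac12y\big)\le\tfrac12(U_t-\varepsilon_t)+\tfrac12\big(F(w^*)+\delta\big)\le U_t .
$$

Together with (4), this proves the first claim. For the second, apply the first inequality of (7) to $F_t$, whose risk $R_t$ is $G$-Lipschitz. ■

PROOF OF THEOREM 4: Write $\beta=\beta_t$, and let $J_t$ denote the objective of (8). Let $(u_0,B_0)$ be the pair found in Step 4, and let $(u_1,B_1)$ attain $\Phi_{t+1}(\beta)$. Both ellipsoids lie in $L_t$.

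The new plane gives $F_{t+1}(u_0)=F(u_0)\ge U_{t+1}$. Since $F_{t+1}$ is strictly convex, $u_0$ is not interior to $L_{t+1}$, and hence not interior to $E(u_1,B_1)$. Lemma 2 provides a feasible pair $(\bar u,B)$ with $\bar u=(u_0+u_1)/2$. With $z=u_1-u_0$, strong convexity and the two inequalities of that lemma yield

$$
\Phi_t(\beta)\le J_t(\bar u,B)\le\frac{J_t(u_0,B_0)+J_t(u_1,B_1)}2-\frac\beta8\|z\|^2+\frac{3\beta}{32}\|z\|^2-\frac12\log\frac98 .
$$

We have $J_t(u_0,B_0)\le\Phi_t(\beta)+0.01$. Also $J_t(u_1,B_1)\le\Phi_{t+1}(\beta)$, because $F_t-U_t\le F_{t+1}-U_{t+1}$. Therefore

$$
\Phi_{t+1}(\beta)-\Phi_t(\beta)\ge\log\tfrac98-0.01>0.1 .\qquad■
$$

PROOF OF THEOREM 2: Let $T$ be any iteration with $\varepsilon_T>\varepsilon$. It suffices to show $T\le2700D$.

Write $d_i=d(\delta_i)$, and let $i^*$ be the largest index with $\delta_{i^*}<C^2G^2$. The gaps do not increase, so each stage consists of consecutive iterations. Since $\varepsilon_1\le C^2G^2/2$, the first iteration belongs to a stage $i_1\le i^*$.

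For $0\le i\le i_1$, let $M_i$ be the set $L_t$ for the last $t\le T$ with $\varepsilon_t>\delta_i$. Put $M_{i_1+1}=L_1$. Then $M_i\subseteq M_{i+1}$, and every iteration $t\le T$ of stage $i$ satisfies $M_i\subseteq L_t\subseteq M_{i+1}$. Define

$$
\bar\beta_i:=\frac{16d_i}{\delta_i},\qquad K_i:=\Theta_{\bar\beta_i}(M_i)-\Theta_{\bar\beta_i}(M_{i+1})\ge0 .
$$

By Lemma 4, both $M_i$ and $M_{i+1}$ contain a ball of codimension $d_i-1$ and radius $\frac12\sqrt{\delta_i/d_i}=2/\sqrt{\bar\beta_i}$. So Lemma 3 applies to both sets at $\bar\beta_i$. We will repeatedly use $x\log_+(y/x)\le y/e$ for $x,y>0$.

*Length of one stage.* Let $N_i$ be the number of iterations $t\le T$ in stage $i$. We claim that

$$
N_i\le2560\,d_i+84K_i .\tag{10}
$$

Assume $N_i>2560d_i$, and let $\tau$ be the largest power of two with $2\tau\le N_i$. Then $\tau>N_i/4>640d_i$. The iterations numbered $\tau,\dots,2\tau-1$ within the stage all use $\beta=\tau/(40\delta_i)>\bar\beta_i$. Let $t$ be the first of them. Then $t+\tau\le T$ also belongs to the stage. By (9), Lemma 3 and $\beta\varepsilon_t\le\tau/20$,

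$$
\Phi_{t+\tau}(\beta)\le\Theta_{\bar\beta_i}(M_i),\qquad
\Phi_t(\beta)\ge\Theta_{\bar\beta_i}(M_{i+1})-d_i\log\frac{\tau}{640d_i}-\frac\tau{20}.
$$

Theorem 4 gives $\Phi_{t+\tau}(\beta)-\Phi_t(\beta)\ge\tau/10$. Hence

$$
K_i\ge\frac\tau{20}-\frac\tau{640e}\ge\frac\tau{21}>\frac{N_i}{84},
$$

which proves (10).

*Summation over stages.* Dropping the last thinness, which is non-negative, and applying Lemma 3, we get

$$
\begin{aligned}
\sum_{i=0}^{i_1}K_i&\le\Theta_{\bar\beta_0}(M_0)+\sum_{i=1}^{i_1}\big[\Theta_{\bar\beta_i}(M_i)-\Theta_{\bar\beta_{i-1}}(M_i)\big]\\
&\le\Theta_{\bar\beta_0}(M_0)+\sum_{i=1}^{i_1}d_i\log_+\frac{2d_{i-1}}{d_i}
\le\Theta_{\bar\beta_0}(M_0)+\frac2eD .
\end{aligned}\tag{11}
$$

*Thinness of the last level set.* Put $\hat\beta_i=16\cdot2^id_i/\varepsilon$ for $0\le i\le i^*$, so that $\hat\beta_0=\bar\beta_0$. By Lemma 4, $M_0=L_T$ contains a translate of $2^{-i-1}S(\delta_i)$. It therefore contains a ball of codimension $d_i-1$ and radius $2/\sqrt{\hat\beta_i}$. For $i<i^*$, Lemma 3 gives

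$$
\Theta_{\hat\beta_i}(M_0)-\Theta_{\hat\beta_{i+1}}(M_0)\le d_i\log_+\frac{2d_{i+1}}{d_i}\le\frac2e\,d_{i+1}.
$$

Moreover, $\kappa\le2^{i^*+1}$ implies $\hat\beta_{i^*}\ge(1+4\kappa)/\varepsilon$. So $\Theta_{\hat\beta_{i^*}}(M_0)=0$ by the second claim of Lemma 4. Summing over $i$ gives $\Theta_{\bar\beta_0}(M_0)\le2D/e$.

Combining this with (10) and (11), we obtain

$$
T=\sum_iN_i\le\Big(2560+\frac{336}e\Big)D\le2700D .\qquad■
$$

## Appendix B. Lower Bound Analysis

We construct risks whose minimizer is encoded by random signs, with about $d(\delta)$ signs at each selected scale $\delta$. The coarse scales hide the fine ones from the oracle. Lemma 5 selects the scales, and Lemmas 6 and 7 give the properties of the construction. Throughout, $R$, $G$ and $\varepsilon$ are as in Theorem 3.

**Lemma 5** *There are scales $C^2G^2>\eta_1>\dots>\eta_Q\ge\varepsilon$ and integers $1\le k_l\le n$ such that, with $\theta_l:=\sqrt{\eta_l/k_l}$ and $\alpha_l:=\sqrt{\eta_lk_l}$,*

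$$
\sum_lk_l\ge\frac D{240},\quad
\theta_{l+1}\le\frac{\theta_l}{32},\quad
\alpha_{l+1}\le\frac{\alpha_l}{32},\quad
r_{k_l}(\eta_l)\le\sqrt2\,\theta_l,\quad
\alpha_1\le\sqrt5\,CG .
$$

PROOF: For the indices in the sum (5), put $\mu_i=\max\{d(\delta_i)-1,1\}\ge d(\delta_i)/2$. Then $r_{\mu_i}(\delta_i)^2\le2\delta_i/\mu_i$. This follows from (5) if $d(\delta_i)\ge2$, and from $r_1(\delta_i)^2\le2\delta_i$ otherwise. By (7), $\mu_i\delta_i\le5C^2G^2$.

Call $i$ *dominant* if $\mu_j\le2^{|j-i|/2}\mu_i$ for all $j$. Given $j$, choose $i$ maximizing $2^{-|i-j|/2}\mu_i$. This $i$ is dominant by the triangle inequality, and $\mu_j\le2^{-|i-j|/2}\mu_i$. Since $\sum_{z\in\mathbb Z}2^{-|z|/2}<6$, the dominant indices carry at least one sixth of $\sum_j\mu_j$. Hence the dominant indices in some residue class modulo 20 have $\sum\mu_i\ge D/240$.

Let $(\eta_l,k_l)$ list the pairs $(\delta_i,\mu_i)$ of these indices by decreasing scale. Consecutive indices differ by some $z\ge20$. Their scales differ by the factor $2^z$, and their values $\mu_i$ by a factor of at most $2^{z/2}$. So $\theta$ and $\alpha$ both decrease by a factor of at least $2^{z/4}\ge32$. ■

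For each level $l\le Q$, let $s_l\in\mathbb R^n$ have entries $\pm1$ in its first $k_l$ coordinates and zeros elsewhere. Put $c_0=0$, $c_l=c_{l-1}+\theta_ls_l$, and $|v|_l=\max_{j\le k_l}|v_j|$. Define

$$
\Pi_l(w)=\tfrac12\|w-c_{l-1}\|^2+5\alpha_l|w-c_l|_l+5\sum_{i>l}\alpha_i|w-c_{l-1}|_i-2\eta_l\qquad(l\le Q),
$$

$$
\Pi_{Q+1}(w)=\tfrac12\|w-c_Q\|^2,\qquad F_s=\max_{l\le Q+1}\Pi_l .
$$

Note that $\Pi_l$ depends only on $s_1,\dots,s_l$, and that $\alpha_l\theta_l=\eta_l$.

**Lemma 6** *(i) If $|w-c_l|_l\ge\theta_l$, then $\Pi_l(w)\ge3\eta_l$ and $\Pi_l(w)>\Pi_{l'}(w)$ for all $l'>l$.*

*(ii) We have $\min F_s=F_s(c_Q)=0$, and for all $v$,*

$$
F_s(c_Q+v)\le\tfrac12\|v\|^2+\sum_{i=1}^Q\big(6\alpha_i|v|_i-\tfrac12\eta_i\big)_+ .\tag{12}
$$

PROOF: Let $l\le l'\le Q$. The geometric decay in Lemma 5 gives

$$
\tfrac12\|c_{l'}-c_{l-1}\|^2\le0.6\,\eta_l,\qquad
\|c_{l'}-c_{l-1}\|_\infty\le\tfrac{32}{31}\theta_l,\qquad
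5\cdot\tfrac{32}{31}\theta_l\sum_{i>l}\alpha_i\le0.2\,\eta_l .
$$

Since $k_i\theta_i=\alpha_i$, we also have $|\langle v,c_{l'}-c_{l-1}\rangle|\le\sum_{i=l}^{l'}\alpha_i|v|_i$.

(i) The bound $\Pi_l(w)\ge5\eta_l-2\eta_l$ is immediate. Put $v=w-c_{l-1}$. For $l<l'\le Q+1$, the estimates above give

$$
\Pi_{l'}(w)\le\tfrac12\|v\|^2+\sum_{l\le i<l'}\alpha_i|v|_i+5\sum_{i\ge l'}\alpha_i|v|_i+0.8\,\eta_l .
$$

Since $\alpha_l|v|_l\le\alpha_l|w-c_l|_l+\eta_l$, it follows that

$$
\Pi_{l'}(w)-\Pi_l(w)\le3.8\,\eta_l-4\alpha_l|w-c_l|_l<0 .
$$

(ii) For $l\le Q$ we have $|c_Q-c_l|_l\le\theta_l/31$. Hence $\Pi_l(c_Q)\le(0.6+0.2+0.2-2)\eta_l=-\eta_l$. As $F_s\ge\Pi_{Q+1}\ge0$, the minimum is $F_s(c_Q)=0$. Furthermore,

$$
\Pi_l(c_Q+v)\le-\eta_l+\tfrac12\|v\|^2+6\sum_{i\ge l}\alpha_i|v|_i .
$$

Now (12) follows from $\eta_l\ge\frac12\sum_{i\ge l}\eta_i$. ■

Choose a constant $M$ such that $\frac12\|w\|^2\le CM$ on all the finitely many compact sets $\{F_s\le5C^2G^2\}$. Define

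$$
R_s(w):=\max\Big\{0,\ M+\frac{F_s(w)-\frac12\|w\|^2}{C}\Big\}.
$$

The objective (1) of this risk is $\max\{\frac12\|w\|^2,\,F_s+CM\}$. For $\delta\le5C^2G^2$, its set of $\delta$-precise solutions is exactly $\{F_s\le\delta\}$.

**Lemma 7** *For all signs, $R_s\in\mathcal C(R)$.*

PROOF: Each $\Pi_l-\frac12\|\cdot\|^2$ is convex, with Lipschitz constant at most

$$
\tfrac{32}{31}\big(\sqrt{\eta_1}+5\alpha_1\big)\le\tfrac{192}{31}\alpha_1\le14CG .
$$

So $R_s$ is non-negative, convex and $14G$-Lipschitz. For $\delta>5C^2G^2$, applying (7) to $R_s$ gives $\tilde r_1(\delta)^2\ge\delta/162$. Hence $\tilde r_j(\delta)\ge\sqrt{2\delta}/18\ge r_j(\delta)/18$.

Now let $\delta\le5C^2G^2$. Take $v$ with $v_1=\dots=v_{j-1}=0$ and $\|v\|\le r_j(\delta)/18$. It suffices to show $F_s(c_Q+v)\le\delta$.

The terms of (12) with $k_i<j$ vanish. For $k_i\ge j$, (4) and Lemma 5 give $r_j(\delta)\le\sqrt2\,\theta_i\max\{1,\delta/\eta_i\}$, and so

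$$
6\alpha_i\|v\|\le\tfrac12\max\{\eta_i,\delta\}.
$$

Thus the terms with $\eta_i\ge\delta$ vanish too. Each remaining term is at most $6\alpha_i\|v\|\le\delta/2$, and these upper bounds decay by a factor of at least 32. Their sum is at most $\frac{16}{31}\delta$. Adding $\frac12\|v\|^2\le\delta/324$ gives a total below $\delta$. ■

PROOF OF THEOREM 3: (a) Consider a risk in $\mathcal C(R)$ and write $d=d(\delta)$. Every index $j$ with $324d\le j\le n$ satisfies $j\,\tilde r_j(\delta)^2\ge d\,r_d(\delta)^2\ge\delta$. Hence $\tilde d(\delta)\le324\,d(\delta)$. Replacing $G$ by $18G$ adds at most nine scales to (5), and $d(\delta)\le6$ at each of them by (7). So the sum (5) for this risk is at most $324(D+54)$. Since $D\ge1$, Theorem 2 proves the claim.

(b) Draw all $P:=\sum_lk_l$ signs independently and uniformly. By conditioning on its random choices, we may assume that the algorithm is deterministic.

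We give it an oracle for $F_s$, from which an oracle for $R_s$ can be computed. The oracle differentiates the maximizing $\Pi_l$ of smallest index. Within each seminorm it uses the maximizing coordinate of smallest index, with $\operatorname{sgn}0:=1$.

We expose the signs gradually. Given a query $w$, let $l$ be the first level that still has an unexposed sign. Then $v=w-c_{l-1}$ is known. Expose the remaining signs $s_{l,j}$ in order of decreasing $|v_j|$, breaking ties by increasing $j$. Call $s_{l,j}$ a *miss* if $s_{l,j}=-\operatorname{sgn}v_j$. Stop at the first miss. If the level is exhausted without a miss, continue with the next level.

The exposed signs determine the oracle's answer. This is clear if all signs are exposed. Otherwise we stopped at a miss $(l,j)$, where

$$
|w_j-c_{l,j}|=|v_j|+\theta_l\ge\theta_l .
$$

By Lemma 6(i), no level after $l$ attains the maximum. The functions $\Pi_1,\dots,\Pi_{l-1}$ are known. Every unexposed coordinate $j'$ of level $l$ satisfies

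$$
|w_{j'}-c_{l,j'}|\le|v_{j'}|+\theta_l\le|v_j|+\theta_l,
$$

and equality in the second step forces $j'>j$. So the smallest coordinate attaining $|w-c_l|_l$ is exposed. The value and the chosen subgradient of $\Pi_l$ are therefore known as well.

After the at most $T$ queries, apply the same procedure to the output $\hat w$. If a miss occurs, Lemma 6 gives $F_s(\hat w)-\min F_s\ge3\eta_l>\varepsilon$, and the algorithm fails. Each query causes at most one miss. Success thus requires that all $P$ signs are exposed with at most $T$ misses in total.

At every moment, the next sign to be exposed and the value that counts as a miss depend only on the signs exposed earlier. Hence the miss indicators are independent fair coin flips, and

$$
\Pr[\text{success}]\le\Pr\big[\operatorname{Bin}(P,\tfrac12)\le T\big].
$$

The right-hand side is at most $1/2$ if $T<P/2$. By Lemma 7 the left-hand side exceeds $1/2$. Therefore $T\ge P/2\ge D/480$. ■
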